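# Guided Signal Reconstruction with Finitely Many Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**—Signal reconstruction in a Hilbert space is studied when the guiding set is accessible only through $m$ nearest-point projections. The error bound of Knyazev, Gadde, Mansour, and Tian requires a guiding subspace, an acute angle, exact samples, and an exactly computed reconstruction. It is extended here to arbitrary closed convex guiding sets, noisy samples, and every finite $m$. An explicit iteration satisfies the new bound, whose optimized value is proved to be the exact minimax error of deterministic methods. For guiding subspaces, the earlier theorem is the limit $m\to\infty$. This limit is approached with twice the exponent that conjugate gradients can guarantee. Self-adjoint filters and non-orthogonal sampling are also covered.

*Budget law: "Count the projections before trusting the bound."*

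## I. Introduction

Samples rarely determine a signal, so reconstruction relies on prior knowledge. In guided reconstruction [1], an unknown signal $f$ is observed through its orthogonal projection onto a *sampling subspace*, and is believed to be near a *guiding set*. The guiding set may be a subspace of band-limited signals. It may also be a cone of nonnegative images, a smoothness class, or an $\ell_1$ ball.

In large problems, the guiding set is often available only as a routine that projects a vector onto it. A *frame-less* method calls this routine a finite number of times. Its error has three sources: the signal is off the guiding set, the samples are noisy, and the computation is stopped. We determine exactly how these sources combine in the best possible method.

### A. Notation

Let $\mathcal H$ be a real Hilbert space, $S$ the orthoprojector onto a closed subspace $\mathcal S$, and $S^\perp=I-S$. The observed sample $y\in\mathcal S$ approximates $Sf$.

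The guiding set $\mathcal T$ is closed and convex, and $T$ is its nearest-point map. Thus
$$
\langle z-Tz,\;Tz-t\rangle\ge0,\qquad z\in\mathcal H,\ t\in\mathcal T. \tag{1}
$$
We assume that one point of $\mathcal T$ is known, and place the origin there.

If $\mathcal T$ is a subspace, we write $T^\perp=I-T$. In this case $\mathcal H_0$ denotes the subspace orthogonal to the four intersections of $\mathcal S$ or $\mathcal S^\perp$ with $\mathcal T$ or $\mathcal T^\perp$; see [2]. Its orthoprojector is $P_0$, and $\theta_{\max}$ is the largest angle between $\mathcal S\cap\mathcal H_0$ and $\mathcal T\cap\mathcal H_0$.

### B. Prior work

Let $\mathcal T$ be a subspace with $\cos\theta_{\max}>0$. Let $\hat f_n$ have the smallest norm among the points of $Sf+\mathcal S^\perp$ nearest to $\mathcal T$. The main error theorem of Knyazev *et al.* [1, Theorem 9] states that
$$
\|f-\hat f_n\|^2=\|P_{\mathcal S^\perp\cap\mathcal T}f\|^2+\|P_{\mathcal S^\perp\cap\mathcal T^\perp}f\|^2+\|P_0(f-\hat f_n)\|^2, \tag{2}
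$$
$$
\|P_0(f-\hat f_n)\|\le\|T^\perp P_0f\|/\cos\theta_{\max}. \tag{3}
$$
It also gives the bound $\|S^\perp T^\perp P_0f\|/\cos^2\theta_{\max}$. That bound follows from (3), because $\|S^\perp h\|\ge\cos\theta_{\max}\|h\|$ on $\mathcal T^\perp\cap\mathcal H_0$. The reconstruction is computed in [1] by conjugate gradients (CG), whose error is estimated separately.

The reciprocal cosine goes back to consistent and generalized sampling [3], [4]. Binev *et al.* [5] prove that no reconstruction map improves it. Optimal recovery from noisy samples is treated in [6], [7]. For nonlinear models, Cohen *et al.* [8] obtain the constant $1+2/\cos\theta$, where $\theta$ bounds the angles of all chords. For convex recovery, only the tangent cone at the signal matters [9]. These results place no limit on computation.

Iterative methods with noise bounds include projected gradients [10] and restarted first-order schemes [11], [12]. Their analyses do not identify the best constants. Optimal linear rates for relaxed and Chebyshev-accelerated alternating projections appear in [13], [14]; see also [15] on Douglas–Rachford oracles.

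Closest in aim are two lines of work. Nemirovsky [16] finds the complexity of linear operator equations up to constant factors. Drori and Taylor [17], [18] find the exact complexity of smooth strongly convex minimization. There the error is the distance to the minimizer, which in our setting is $\hat f_n$ rather than $f$.

### C. Main contributions

Theorem 1 bounds the error of an explicit method that uses $m$ projections. It allows any closed convex guiding set and noisy samples, and it replaces the assumption of an acute angle by an additive term. Theorem 2 recovers (2)–(3) as a limiting case.

Theorem 3 shows that the bound, optimized over two weights, equals the minimax error for every $m\ge1$ and all levels of noise and model error. To our knowledge, this value is new even for a guiding subspace with exact samples. Theorem 4 shows that CG does not attain it. Theorem 5 treats self-adjoint filters in place of projectors, a substitution proposed but not analyzed in [1, Sec. IV].

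Several tools are borrowed. Decreasing quadratic energies are standard for optimal gradient methods, e.g., [18]. The adversary of Proposition 2 follows [16]. The polynomial of Proposition 3 is a classical Bernstein–Szegő construction [19]. The dilations in Sec. VII are those of Halmos [20].

## II. Angle and Defect of a Guiding Set

Fix $0<\theta<\pi/2$. The *defect* $\Delta_\theta(t)\in[0,\infty]$ of $\mathcal T$ at a point $t\in\mathcal T$ is given by
$$
\Delta_\theta(t)^2=\sup_{w\in\mathcal T}\left\{\|w-t\|^2-\frac{\|S(w-t)\|^2}{\cos^2\theta}\right\}. \tag{4}
$$
The expression in braces equals $\|S^\perp(w-t)\|^2-\tan^2\theta\,\|S(w-t)\|^2$.

The defect vanishes exactly when every chord of $\mathcal T$ issuing from $t$ makes an angle at most $\theta$ with $\mathcal S$. This is the tangent cone condition of [9]. For a subspace with $\mathcal S^\perp\cap\mathcal T=\{0\}$, it means $\theta_{\max}\le\theta$.

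A positive defect plays the role of the slack in the approximate sharpness condition of [12]. It is useful when no acute angle exists. For example, let $\mathcal T$ be compact, and let $t$ be its only point with the sample $St$. A maximizer $w_\theta$ in (4) satisfies $\|S(w_\theta-t)\|\le\cos\theta\,\operatorname{diam}\mathcal T$. Hence $w_\theta\to t$ and $\Delta_\theta(t)\to0$ as $\theta\to\pi/2$.

## III. Proposed Reconstruction Method

### A. Parameters

Let $m\ge1$, and put
$$
\ell=\tan^2\theta,\qquad e^{-\omega}=\frac{1-\cos\theta}{1+\cos\theta}.
$$
Then $\tanh(\omega/2)=\cos\theta$ and $\cosh\omega=1+2/\ell$.

We call a pair of weights $(\nu,\kappa)\in(0,1)^2$ *admissible* if
$$
\sigma:=\nu+\kappa-\nu\kappa\le\cos^2\theta. \tag{5}
$$
For such a pair, $\ell\le(1-\sigma)/\sigma=(1-\nu)(1-\kappa)/\sigma$. Since $(1-\kappa)(\nu+\kappa)=\sigma-\kappa^2$, there is a unique $\psi>0$ with
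$$
\frac1{\cosh^2\psi}=\frac{\ell(\nu+\kappa)}{1-\nu},\qquad\text{and it satisfies}\qquad\tanh^2\psi\ge\frac{\kappa^2}{\sigma}. \tag{6}
$$
Let $h_0=\sqrt{1-\nu}$ and $h_1=\sqrt{\cos^2\theta-\nu-\kappa\sin^2\theta}$. We define
$$
\Gamma_m=\sqrt{\nu+\kappa}\,\sinh(m\omega+\psi)
=\frac{h_0\cos\theta\,\sinh m\omega+h_1\cosh m\omega}{\sin\theta}. \tag{7}
$$
The last expression is continuous and positive on the closure of the admissible set. On that closure $h_1^2\ge\kappa(\cos^2\theta-\nu)$, and $h_1$ vanishes only at $(\nu,\kappa)=(\cos^2\theta,0)$.

### B. Iteration

For $k=0,\dots,m$, set
$$
\tau_k=(m-k)\omega+\psi,\qquad a_k=\tanh\tau_k,\qquad b_k=1/\cosh\tau_k.
$$
Start from $w_0=0$ and $v_0=y/a_0^2$. For $k=1,\dots,m$, put $\rho_k=b_{k-1}/b_k\in(0,1)$ and compute
$$
\begin{aligned}
z_k&=v_{k-1}+\tfrac12(1-\rho_k)(S^\perp-\ell S)(w_{k-1}-v_{k-1}),\\
t_k&=Tz_k,\\
w_k&=t_k+\rho_k(w_{k-1}-t_k),\\
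v_k&=t_k+\Big(\frac{a_{k-1}}{a_k}S-\rho_kS^\perp\Big)(v_{k-1}-t_k).
\end{aligned} \tag{8}
$$
The reconstruction is
$$
\hat f_m=v_m+\alpha(y-Sv_m),\qquad\alpha=\frac{\nu}{\nu+\kappa}. \tag{9}
$$
It lies on the segment from $v_m$ to the nearest sample consistent signal, much like a point of the reconstruction set of [1]. Each step calls $T$ once. By convexity, $w_k\in\mathcal T$ for all $k$.

### C. Energy identity

For $t\in\mathcal T$, define
$$
\begin{aligned}
\Phi_k={}&\ell\big(a_k^2\|S(v_k-t)\|^2+b_k^2\|S(w_k-t)\|^2\big)\\
&+b_k^2\big(\|S^\perp(v_k-t)\|^2-\|S^\perp(w_k-t)\|^2\big).
\end{aligned}
$$

**Proposition 1.** *For $k=1,\dots,m$,*
$$
\Phi_k-\Phi_{k-1}=-4b_{k-1}b_k\langle z_k-t_k,\;t_k-t\rangle\le0.
$$

*Proof.* Write $a,b$ for $a_{k-1},b_{k-1}$, and $a',b'$ for $a_k,b_k$. We have $a^2+b^2=a'^2+b'^2=1$ and $1-aa'=bb'\cosh\omega$. Therefore $1-aa'-bb'=2bb'/\ell$, which gives
$$
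(a'-a)^2+(b'-b)^2=\frac{4bb'}\ell,\qquad a(a'-a)+b(b'-b)=-\frac{2bb'}\ell. \tag{10}
$$
Subtract $t$ from $v_{k-1},w_{k-1},v_k,w_k,z_k,t_k$. Denote the components of the resulting vectors, first in $\mathcal S^\perp$ and then in $\mathcal S$, by $v,w,v',w',z,p$. In both subspaces, $b'w'=bw+(b'-b)p$.

In $\mathcal S^\perp$, iteration (8) gives
$$
b'v'=-bv+(b'+b)p,\qquad 2b'z=(b'+b)v+(b'-b)w.
$$
This part of the energy changes by
$$
4bb'\|p\|^2-2b\langle(b'+b)v+(b'-b)w,\;p\rangle=4bb'\langle p-z,p\rangle.
$$
In $\mathcal S$, iteration (8) gives
$$
a'v'=av+(a'-a)p,\qquad 2b'z=2b'v-\ell(b'-b)(w-v).
$$
By (10), this part of the energy changes by
$$
4bb'\|p\|^2+2\ell\langle a(a'-a)v+b(b'-b)w,\;p\rangle=4bb'\langle p-z,p\rangle.
$$
Adding the two changes proves the identity. The sign follows from (1). ∎

## IV. Reconstruction Error Bounds

The following bound holds simultaneously for all comparison points $t$. The method does not need to know $t$.

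**Theorem 1.** *Let $\mathcal T\ni0$ be closed and convex, and let $(\nu,\kappa)$ be admissible. For all $f\in\mathcal H$, $y\in\mathcal S$, and $t\in\mathcal T$,*
$$
\|f-\hat f_m\|^2\le\frac{\|f-t\|^2}{\nu}+\frac{\|y-Sf\|^2}{\kappa}+\frac{\Delta_\theta(t)^2}{1-\nu}+\frac{\|y\|^2}{\Gamma_m^2}. \tag{11}
$$

*Proof.* The starting vectors give
$$
\Phi_0=\ell\left(\|y-St\|^2+\|y\|^2/\sinh^2\tau_0\right).
$$
Since $w_m\in\mathcal T$, definition (4) gives
$$
\Phi_m\ge\ell a_m^2\|S(v_m-t)\|^2+b_m^2\|S^\perp(v_m-t)\|^2-b_m^2\Delta_\theta(t)^2.
$$
We divide the inequality $\Phi_m\le\Phi_0$ by $\ell(\nu+\kappa)$ and use (6), obtaining
$$
\frac{\kappa^2\|S(v_m-t)\|^2}{\sigma(\nu+\kappa)}+\frac{\|S^\perp(v_m-t)\|^2}{1-\nu}
\le\frac{\|y-St\|^2}{\nu+\kappa}+\frac{\Delta_\theta(t)^2}{1-\nu}+\frac{\|y\|^2}{\Gamma_m^2}. \tag{12}
$$

Next we apply twice the inequality $\|g+h\|^2\le\|g\|^2/\beta+\|h\|^2/(1-\beta)$, valid for $0<\beta<1$. With $\beta=\nu$, it yields
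$$
\|S^\perp(f-\hat f_m)\|^2\le\frac{\|S^\perp(f-t)\|^2}{\nu}+\frac{\|S^\perp(v_m-t)\|^2}{1-\nu}. \tag{13}
$$
Let $g=Sf-\alpha y-(1-\alpha)St$, so that $S(f-\hat f_m)=g-(1-\alpha)S(v_m-t)$. Take $\beta=\nu\kappa/(\nu+\kappa)$, for which $1-\beta=\sigma/(\nu+\kappa)$. Then
$$
\|S(f-\hat f_m)\|^2\le\frac{\nu+\kappa}{\nu\kappa}\|g\|^2+\frac{\kappa^2\|S(v_m-t)\|^2}{\sigma(\nu+\kappa)}. \tag{14}
$$
Finally, completing the square in $Sf$ gives
$$
\frac{\nu+\kappa}{\nu\kappa}\|g\|^2+\frac{\|y-St\|^2}{\nu+\kappa}=\frac{\|S(f-t)\|^2}{\nu}+\frac{\|y-Sf\|^2}{\kappa}.
$$
With this identity, the sum of (12), (13), and (14) is (11). ∎

For exact samples there is a natural version without weights. Run (8) with $\psi=0$, omitting the component $Sv_m$, which alone involves $a_m$. Output the sample consistent signal $\hat f_m^{\,c}=y+S^\perp v_m$.

**Theorem 2.** *Let $y=Sf$. For every $t\in\mathcal T$ with $\Delta_\theta(t)=0$,*
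$$
\|f-\hat f_m^{\,c}\|^2\le\frac1{\cos^2\theta}\left(\|f-t\|^2+\frac{\|Sf\|^2}{\sinh^2m\omega}\right). \tag{15}
$$
*If $\mathcal T$ is any closed subspace with $\theta_{\max}\le\theta$, then (2) holds with $\hat f_m^{\,c}$ in place of $\hat f_n$, and*
$$
\|P_0(f-\hat f_m^{\,c})\|^2\le\frac1{\cos^2\theta}\left(\|T^\perp P_0f\|^2+\frac{\|SP_0f\|^2}{\sinh^2m\omega}\right). \tag{16}
$$
*Moreover, in this case $\hat f_m^{\,c}\to\hat f_n$ as $m\to\infty$.*

*Proof.* For admissible weights, $\|f-y-S^\perp v_m\|=\|S^\perp(f-\hat f_m)\|$ is bounded by (11). Let $(\nu,\kappa)\to(\cos^2\theta,0)$. Then $\psi\to0$ and $\Gamma_m\to\cos\theta\sinh m\omega$. Since $T$ is continuous, $S^\perp v_m$ is continuous in $\psi$ at zero. This proves (15).

If $\mathcal T$ is a subspace, the method is a polynomial in $S$ and $T$ applied to $y$. It therefore acts separately on $\mathcal H_0$ and on each of the four intersections. Its output agrees with $f$ on the two intersections inside $\mathcal S$ and vanishes on the other two. This gives (2). Bound (16) is (15) applied in $\mathcal H_0$ with $t=TP_0f$.

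The signal $\hat f_n$ has the same sample as $f$ and has no components in the two intersections inside $\mathcal S^\perp$. Also $T^\perp\hat f_n\in\mathcal S\cap\mathcal T^\perp$, so $T^\perp P_0\hat f_n=0$. Applying (2) and (16) to this signal proves convergence. ∎

With $\theta=\theta_{\max}$ and $m\to\infty$, bound (16) becomes (3). At finite $m$, the model error and the iteration error add in squares. Estimating them separately would instead add their norms.

## V. Optimality of the Error Bounds

### A. Minimax error

In this section, $\mathcal S$ and $\mathcal S^\perp$ are infinite dimensional. Given $\varepsilon,\eta,\delta,R\ge0$, an *instance* consists of a closed convex set $\mathcal T\ni0$ and vectors $t\in\mathcal T$, $f\in\mathcal H$, $y\in\mathcal S$ such that
$$
\|f-t\|\le\varepsilon,\qquad\|y-Sf\|\le\eta,\qquad\Delta_\theta(t)\le\delta,\qquad\|y\|\le R. \tag{17}
$$
A *method* knows $S$, $y$, $\theta$, and these four levels. It evaluates $T$ at $m$ points and returns a vector $\hat f$. Each query and the output may be arbitrary deterministic functions of everything seen before. Let $E_m$ be the infimum over methods of the supremum over instances of $\|f-\hat f\|$.

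We first bound what a method can learn. Consider an instance in an auxiliary finite-dimensional space $\mathcal H'$, with all its objects marked by primes. Put $\mathcal K_0=\operatorname{span}\{y'\}$. Let $\mathcal K_k$ be the smallest $S'$-invariant subspace containing $\mathcal K_{k-1}$ and $T'(\mathcal K_{k-1})$.

**Proposition 2.** *If the auxiliary instance satisfies (17), then $E_m\ge\operatorname{dist}(f',\mathcal K_m)$.*

*Proof.* Given a method, we construct a linear isometry $U:\mathcal H'\to\mathcal H$ with $SU=US'$. First define $U$ on $\mathcal K_0$, and present the sample $Uy'$.

Suppose that $U$ is defined on $\mathcal K_{k-1}$ when the query $z_k$ arrives. Put $z_k'=(U|_{\mathcal K_{k-1}})^*z_k$. Extend $U$ so that it maps $\mathcal K_k\ominus\mathcal K_{k-1}$ orthogonally to $U\mathcal K_{k-1}$ and to $z_1,\dots,z_k$. This can be done while keeping $SU=US'$, because the new subspace is $S'$-invariant and both $\mathcal S$ and $\mathcal S^\perp$ are infinite dimensional. Answer the query by $UT'z_k'$.

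After the output $\hat f$ is produced, extend $U$ to $\mathcal H'$ in the same way, orthogonally to all queries and to $\hat f$. Then $U^*z_k=z_k'$ for all $k$, and $U^*\hat f\in\mathcal K_m$.

The nearest-point map of $U\mathcal T'$ is $UT'U^*$, so all answers were correct for this guiding set. The image of the auxiliary instance satisfies (17), and
$$
\|Uf'-\hat f\|\ge\|f'-U^*\hat f\|\ge\operatorname{dist}(f',\mathcal K_m).\qquad∎
$$

From now on we drop the primes.

### B. Diagonal test problems

Take $\lambda_0,\dots,\lambda_m\in[\cos^2\theta,1)$, and put $c_j=\sqrt{\lambda_j}$ and $s_j=\sqrt{1-\lambda_j}$. Consider an orthogonal sum of $m+1$ planes. In the $j$th plane, let $(1,0)$ span the sampling subspace and $(c_j,s_j)$ span the guiding subspace. The defect is then zero.

Write the components of the sample and of the signal as
$$
(y_j,0)\qquad\text{and}\qquad\big(e_j,\;(d_j+s_je_j)/c_j\big). \tag{18}
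$$
For $t=Tf$, we have $\|f-t\|^2=\sum d_j^2$ and $\|y-Sf\|^2=\sum(y_j-e_j)^2$.

Every vector of $\mathcal K_k$ has components
$$
\big(p(\lambda_j)y_j,\;s_jc_jq(\lambda_j)y_j\big),\qquad\deg p\le k,\quad\deg q\le k-1. \tag{19}
$$
Indeed, $S$ maps the pair of polynomials $(p,q)$ to $(p,0)$, and $T$ maps it to $(\lambda g,g)$ with $g=p+(1-\lambda)q$.

The next statement supplies the nodes $\lambda_j$.

**Proposition 3.** *Let $(\nu,\kappa)$ lie in the closure of the admissible set, with $h_1>0$. There are nodes $1>\lambda_0>\dots>\lambda_m=\cos^2\theta$ and a real polynomial $r$ of degree at most $m$ such that $|r(0)|=\Gamma_m$ and*
$$
s_j\,r(\lambda_j)=(-1)^j\sqrt{\lambda_j-\nu-\kappa s_j^2}\ne0. \tag{20}
$$

*Proof.* Substitute $\lambda=1-\sin^2\theta\sin^2\phi$, and set
$$
r(\lambda)=\frac{h_0\cot\phi\,\sin2m\phi+h_1\cos2m\phi}{\sin\theta}.
$$
This is a polynomial of degree at most $m$ in $\cos2\phi$, and hence in $\lambda$.

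Let $h(\phi)=h_0\cos\phi+ih_1\sin\phi$. For $0<\phi\le\pi/2$,
$$
|h(\phi)|^2=\lambda-\nu-\kappa(1-\lambda),\qquad\sqrt{1-\lambda}\;r(\lambda)=\operatorname{Im}\big(e^{2im\phi}h(\phi)\big).
$$
The argument of $e^{2im\phi}h(\phi)$ increases from $0$ to $(m+\frac12)\pi$. The points where it equals $(j+\frac12)\pi$ give the nodes and (20).

The value $\lambda=0$ corresponds to $\phi=(\pi+i\omega)/2$. At that point,
$$
\cot\phi=-i\cos\theta,\quad\sin2m\phi=(-1)^mi\sinh m\omega,\quad\cos2m\phi=(-1)^m\cosh m\omega.
$$
Thus $r(0)=(-1)^m\Gamma_m$ by (7). ∎

### C. The exact value

**Theorem 3.** *For all $m\ge1$, $0<\theta<\pi/2$, and $\varepsilon,\eta,\delta,R\ge0$,*
$$
E_m^2=\inf_{(\nu,\kappa)\ \mathrm{admissible}}\left\{\frac{\varepsilon^2}{\nu}+\frac{\eta^2}{\kappa}+\frac{\delta^2}{1-\nu}+\frac{R^2}{\Gamma_m^2}\right\}. \tag{21}
$$
*If $\delta=0$, the value is unchanged when $\mathcal T$ is required to be a finite-dimensional subspace.*

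*Proof.* Theorem 1 gives the upper bound.

For $x=(\varepsilon^2,\eta^2,\delta^2,R^2)$, let $G(x)$ be the supremum of $\operatorname{dist}(f,\mathcal K_m)^2$ over all finite-dimensional instances satisfying (17). When proving the case $\delta=0$, we allow only guiding subspaces of zero defect in the definition of $G$. By Proposition 2, $G(x)$ is at most the squared minimax error for the corresponding class. In particular, $G$ is finite.

Scaling an instance leaves $\mathcal K_m$ unchanged, so $G$ is positively homogeneous. In a Cartesian product of two instances, the squares of the four quantities in (17) add. Moreover, $\mathcal K_m$ of the product lies in the product of the two spaces $\mathcal K_m$. Hence $G$ is superadditive, and therefore concave.

Fix $x$. It lies in the relative interior of a face of the nonnegative orthant. Take a supergradient at $x$ of the restriction of $G$ to this face. By homogeneity, the supporting function is linear, and its coefficients $\mu_i$ are nonnegative because $G\ge0$. Put $\mu_i=\infty$ when $x_i=0$, with the convention $\infty\cdot0=0$. Then $G(x)=\sum\mu_ix_i$. Every finite-dimensional instance of the allowed type, at any levels, obeys
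$$
\operatorname{dist}(f,\mathcal K_m)^2\le\mu_1\|f-t\|^2+\mu_2\|y-Sf\|^2+\mu_3\Delta_\theta(t)^2+\mu_4\|y\|^2. \tag{22}
$$
We test (22) on three kinds of instances.

*1) A single plane.* Use (18) in one plane, with $\lambda=\cos^2\theta$ and $y=0$. Then $\mathcal K_m=\{0\}$, and (22) reads
$$
\frac{d^2+2de\sin\theta+e^2}{\cos^2\theta}\le\mu_1d^2+\mu_2e^2,\qquad d,e\in\mathbb R.
$$
Hence $\nu:=1/\mu_1$ and $\kappa:=1/\mu_2$ belong to $[0,\cos^2\theta]$ and satisfy
$$
(\cos^2\theta-\nu)(\cos^2\theta-\kappa)\ge\nu\kappa\sin^2\theta.
$$
This is inequality (5), so $(\nu,\kappa)$ lies in the closure of the admissible set.

*2) An unsampled segment.* This test is needed only if $\delta>0$. Take $\mathcal H=\mathbb R$, $S=0$, $\mathcal T=[0,1-\nu]$, $t=1-\nu$, $f=1$, and $y=0$. Then (22) gives $1\le\nu+\mu_3(1-\nu)^2$. Thus $\mu_3\ge1/(1-\nu)$.

*3) A diagonal problem.* Suppose first that $h_1>0$, and take the nodes and the polynomial of Proposition 3. The Lagrange weights
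$$
L_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}
$$
satisfy $\sum L_jp(\lambda_j)=p(0)$ whenever $\deg p\le m$. They alternate in sign, as do the values $r(\lambda_j)$. We may therefore define
$$
y_j=\sqrt{\frac{L_jr(\lambda_j)}{r(0)}}>0,\qquad u_j=\frac{L_j}{\Gamma_m^2s_jy_j}.
$$
The Lagrange formula and (20) give
$$
\sum y_j^2=1,\qquad\sum s_jy_ju_j=\Gamma_m^{-2},\qquad\sum(\lambda_j-\nu-\kappa s_j^2)u_j^2=\Gamma_m^{-2}. \tag{23}
$$
Let $\xi$ have components $(0,c_ju_j)$. Its scalar product with a vector (19), for $k=m$, is $\Gamma_m^{-2}\sum L_j\lambda_jq(\lambda_j)=0$. Thus $\xi\perp\mathcal K_m$.

Choose $d_j=\nu u_j$ and $e_j=y_j+\kappa s_ju_j$ in (18), and put $N=\sum(\nu+\kappa s_j^2)u_j^2$. By (23),
$$
\langle f,\xi\rangle=\|\xi\|^2=N+\Gamma_m^{-2}.
$$
The left side of (22) is therefore at least $N+\Gamma_m^{-2}$, while its right side equals $N+\mu_4$. Hence $\mu_4\ge\Gamma_m^{-2}$.

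If $h_1=0$, increase $\mu_1$ slightly. This preserves (22) and makes $h_1$ positive. The same conclusion follows by continuity of $\Gamma_m$.

The three tests show that $G(x)=\sum\mu_ix_i$ is at least the expression in braces in (21), with terms having zero numerator omitted. Here $\nu=0$ only if $\varepsilon=0$, and $\kappa=0$ only if $\eta=0$. Approximating $(\nu,\kappa)$ by admissible pairs completes the proof. ∎

Thus, when $\delta=0$, convex guiding sets are exactly as hard as subspaces, for every budget and every level of noise and model error. In this case, letting $m\to\infty$ in (21) gives
$$
E_\infty^2=\frac{\varepsilon^2+2\varepsilon\eta\sin\theta+\eta^2}{\cos^2\theta}.
$$
This limit is the setting of unrestricted computation studied for subspaces in [5], [7].

For $\eta=\delta=0$, the best weight $\kappa$ is zero, since $\Gamma_m$ decreases in $\kappa$. Formula (21) becomes
$$
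E_m^2=\inf_{\psi\ge0}\;\big(1+\tan^2\theta\cosh^2\psi\big)\left(\varepsilon^2+\frac{R^2}{\sinh^2(m\omega+\psi)}\right). \tag{24}
$$
If also $\varepsilon=0$, then $E_m=R\tan\theta\,e^{-m\omega}$. This is $R$ times the stability constant of [1, Theorem 8] and the $m$th power of the CG convergence factor of [1, Sec. X].

## VI. Comparison with Conjugate Gradient Reconstruction

Let $\eta=\delta=0$, and fix $\varepsilon,R>0$. Any $\psi$ that does at least as well as $\psi=0$ in (24) satisfies
$$
\varepsilon^2\sin^2\theta\,\sinh^2\psi\le R^2/\sinh^2m\omega.
$$
Such values of $\psi$ tend to zero as $m\to\infty$. The first factor in (24) is at least $1/\cos^2\theta$, with equality at $\psi=0$. It follows that
$$
E_m=\frac{\varepsilon}{\cos\theta}+\big(2+o(1)\big)\frac{R^2}{\varepsilon\cos\theta}\,e^{-2m\omega}. \tag{25}
$$
By (15), the reconstruction $\hat f_m^{\,c}$ achieves (25) without knowing $\varepsilon$.

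The method of [1] applies CG, started at zero, to the equation
$$
(S^\perp T^\perp)|_{\mathcal S^\perp}\,x=-S^\perp T^\perp y.
$$
After $m$ steps it returns $y+x_m$. Its worst-case excess error decays with at most half the exponent in (25).

**Theorem 4.** *For every $m\ge1$, there is an instance in $\mathbb R^{2m+2}$, with a guiding subspace and $\eta=\delta=0$, such that*
$$
\|f-(y+x_m)\|\ge\frac{\varepsilon}{\cos\theta}+\frac{R\tan\theta}{\sqrt{2m+1}}\,e^{-m\omega}.
$$

*Proof.* Use the diagonal problem with
$$
\phi_j=\frac{(2j+1)\pi}{4m+2},\qquad\lambda_j=1-\sin^2\theta\sin^2\phi_j.
$$
Put $y_j^2=C/\lambda_j$ for $j<m$ and $y_m^2=C/(2\lambda_m)$, where $C$ makes $\|y\|=R$. Since $\lambda_m=\cos^2\theta$ is the smallest node, $y_m^2\ge R^2/(2m+1)$.

The CG iterate has components $(1-r(\lambda_j))s_jy_j/c_j$. Here $r$ has degree at most $m$ and is determined by $r(0)=1$ and the Galerkin conditions
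$$
\sum_{j=0}^m r(\lambda_j)q(\lambda_j)s_j^2\lambda_jy_j^2=0,\qquad\deg q\le m-1.
$$
We claim that $r$ is proportional to $\sin((2m+1)\phi)/\sin\phi$, under the substitution of Proposition 3. For this choice, the symmetry $\phi_{2m-j}=\pi-\phi_j$ makes the Galerkin sum proportional to
$$
\sum_{j=0}^{2m}\sin((2m+1)\phi_j)\,\sin\phi_j\;q(\lambda_j).
$$
The summand is a combination of $\cos2n\phi_j$ with $1\le n\le2m$. Each of these sums to zero, which proves the claim.

Normalization at $\phi=(\pi+i\omega)/2$ gives
$$
|r(\lambda_m)|=\frac{\cosh(\omega/2)}{\cosh((m+\frac12)\omega)}\ge e^{-m\omega}.
$$
In (18), take $e_j=y_j$, $d_j=0$ for $j<m$, and $d_m=\pm\varepsilon$. The error in the last plane is $(d_m+s_mr(\lambda_m)y_m)/c_m$. Choosing the sign so that the two terms reinforce each other gives the bound. ∎

Suppose that the error $(1+\zeta)\varepsilon/\cos\theta$ is to be guaranteed, with $\zeta\to0$. Iteration (8) needs $(1+o(1))\ln(1/\zeta)/(2\omega)$ projections. CG needs asymptotically at least twice as many. On the other hand, CG requires neither $\theta$ nor $m$ in advance, and it can be faster on individual problems.

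## VII. Generic Filters and Sampling Operators

Neither projector has to be present in the original problem.

**Theorem 5.** *Let $(\nu,\kappa)$ be admissible.*

*(a) Let $F=F^*$ satisfy $0\le F\le I$ and $\|S^\perp FS^\perp\|\le\sin^2\theta$. Then $m$ applications of $F$ produce $\hat f$ such that, for all $f$,*
$$
\|f-\hat f\|^2\le\frac{\langle f,(I-F)f\rangle}{\nu}+\frac{\|y-Sf\|^2}{\kappa}+\frac{\|y\|^2}{\Gamma_m^2}.
$$

*(b) Let $A:\mathcal H\to\mathcal Y$ be a linear map into a Hilbert space, with $\|A\|\le1$, and let $y\in\mathcal Y$. Then $m$ applications of $T$ and $O(m)$ applications of $A$ and $A^*$ produce a reconstruction satisfying (11), with $S$ replaced by $A$ in (4) and (11).*

*Proof.* (a) Put $D=(F-F^2)^{1/2}$. In $\mathcal H\oplus\mathcal H$, consider the orthoprojectors
$$
\tilde T=\begin{pmatrix}F&D\\D&I-F\end{pmatrix},\qquad\tilde S=\begin{pmatrix}S&0\\0&I\end{pmatrix}.
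$$
We have $\|\tilde S^\perp\tilde T\|^2=\|S^\perp FS^\perp\|\le\sin^2\theta$, so the defect is zero. The squared distance from $(f,0)$ to the range of $\tilde T$ is $\langle f,(I-F)f\rangle$. Apply Theorem 1 to $(f,0)$ and $(y,0)$, and keep the first component of the output.

All vectors in this run have the form $(z,Du)$. Store such a vector as $(z,h)$ with $h=(I-F)u$. On stored pairs, $\tilde S$ returns $(Sz,h)$, and $\tilde T$ returns $(F(z+h),(I-F)(z+h))$. Each projection thus costs one application of $F$.

(b) Put $D=(I-A^*A)^{1/2}$. The map $Uf=(Af,Df)$ is an isometry into $\mathcal Y\oplus\mathcal H$. Apply Theorem 1 with sampling subspace $\mathcal Y\oplus\{0\}$, guiding set $U\mathcal T$, signal $Uf$, and sample $(y,0)$. Then apply $U^*$ to the output, which does not increase the error.

All vectors in this run have the form $(u,Dh)$ and can be stored as $(u,h)$. We have $U^*(u,Dh)=h+A^*(u-Ah)$. The projection $UTU^*$ therefore returns the stored pair $(Ap,p)$, where $p=T(h+A^*(u-Ah))$. ∎

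No operator square root is evaluated in either part. Both classes of problems contain those given by orthoprojectors, so Theorem 3 shows that the optimized bounds remain exact for them.

## VIII. Conclusion

The error bound of [1] is a limiting case of a bound that holds for every number of projections, every closed convex guiding set, and noisy samples. Optimizing its two weights gives the exact minimax error, and an iteration with two state vectors achieves it.

The lower bound concerns deterministic methods in spaces of unrestricted dimension. Randomized methods, fixed small dimensions, and adaptation to an unknown angle are not addressed here.

## Appendix: A Simple Matrix Example

Let $\theta=\pi/3$, $m=1$, and $\psi=0$. Then $\ell=3$, $\sinh\omega=4/3$, $a_0=4/5$, and $\rho_1=3/5$. Iteration (8) queries $z_1=5y/2$. For a guiding subspace, it returns $\hat f_1^{\,c}=y+4S^\perp Ty$.

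In one plane, take
$$
S=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad T=\begin{pmatrix}c^2&sc\\sc&s^2\end{pmatrix},\qquad\lambda=c^2=1-s^2\ge\tfrac14.
$$
For the signal (18) with $e=y$, the error is $(d+s(1-4\lambda)y)/c$. Bound (15) asserts that its square is at most $4d^2+\frac94y^2$. By the Cauchy–Schwarz inequality, this holds for all $d$ and $y$ exactly when
$$
\lambda-\tfrac14-\tfrac49(1-\lambda)(1-4\lambda)^2\ge0.
$$
The left side equals $(4\lambda-1)(8\lambda-5)^2/36$, which confirms the bound. Equality occurs at the extreme angle, $\lambda=1/4$, and at the interior value $\lambda=5/8$.
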